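# Asymptotically Optimal Rates of LTI Controllers in Linear-Convex Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized plant formulation of feedback optimization, a linear time-invariant (LTI) controller acts on the integrated optimality residual and the plant output. We study its best worst-case exponential rate for a fixed stable plant $G$ with $G(0)\neq0$, as the strong convexity modulus $m$ of the input cost tends to zero at fixed smoothness. Unless $G'(0)$ is a multiple of $G(0)$, the accelerated order $\sqrt m$ is unattainable. The optimal rate on quadratic costs is then asymptotic to $2\pi\sqrt m/(\tau\ln(1/m))$, where $\tau$ is an explicit distance from $G'(0)$ to the multiples of $G(0)$. For convex costs, with guarantees that hold for any number of copies of the plant, the constant $2\pi$ becomes $\sqrt2\,\pi$. If such a plant has one input, the best rate with $n$ controller states is of order $m^{n/(2n-1)}$. When $G'(0)$ is a multiple of $G(0)$, three states per input achieve order $\sqrt m$.

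## I. Introduction

Feedback optimization steers a plant to an optimal steady state by feeding measured cost gradients back to its input [2], [3]. For LTI plants and convex costs, Jakob and Iannelli [1], building on [4], [5], write this loop as a generalized plant. The gradient-flow controller becomes a static gain, which can be replaced by a dynamic controller $K(s)$ designed with Zames–Falb multipliers. How much speed can the dynamics of $K$ provide, and how many states does this take?

Without a plant, the answer is known. One momentum state improves the rate from order $m$ to order $\sqrt m$, and further memory does not help. For quadratic costs, see [6] and the gain-margin arguments in [7], [8]. For convex costs, the triple momentum method [9] matches the lower bound of [10]. The limit $\sqrt m$ also holds in continuous time when the closed-loop poles are bounded [11].

With a plant in the loop, sufficient conditions are available for momentum controllers [3], [12], and algorithms operating through dynamical systems can be synthesized numerically [1], [13], [14]. These works do not determine how the optimal rate depends on the plant and on the controller order. We show that both dependencies differ from the plant-free case. For stable plants with nonzero steady-state gain, our contributions are as follows.

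1. We characterize the plants on which LTI controllers in the architecture of [1] achieve order $\sqrt m$. On all other plants, the loss is a factor of order $\ln(1/m)$.
2. For the latter plants, we find the exact leading constant, for any number of inputs and outputs. We do so for quadratic costs and for dimension-free guarantees on convex costs.
3. We give explicit controllers with $n$ states per input and rate of order $m^{n/(2n-1)}$. This order is optimal for every single-input plant that incurs the logarithmic loss.

**Organization.** Section II states the problem and the results. Section III constructs the controllers, and Section IV gives the matching limitations. Sections V and VI contain examples and conclusions. Longer proofs are in the Appendix.

**Notation.** Norms are Euclidean or spectral. We write $G[u]$ for the response of an LTI system, $\mathrm{col}$ for vertical stacking, $\mathrm{adj}$ for the adjugate, and $f\sim g$ for $f/g\to1$. Arguments of complex numbers are principal values. Given $\rho>0$, we set $\langle p,q\rangle_T=\int_0^Te^{2\rho t}p^\top q\,dt$.

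## II. Problem Formulation and Main Results

### A. The Plant and the Controller Class

Consider the plant
$$\dot x=Ax+Bu+B_ww,\qquad y=Cx+Du+D_ww,$$
with constant $w$ and $u(t)\in\mathbb R^{k}$. Let $G(s)=D+C(sI-A)^{-1}B$, $\Pi=G(0)$ and $G_1=G'(0)$. The goal is to minimize $\Phi_1(u)+\Phi_2(y)$ over the steady states.

**Assumption 1.** $A$ is Hurwitz and $\Pi\ne0$.

**Assumption 2.** $\Phi_1$ is $m$-strongly convex and $L_u$-smooth, and $\Phi_2$ is convex and $L_y$-smooth, where $0<m<L_u$ and $L_y>0$.

Both assumptions hold throughout. The plant, $L_u$ and $L_y$ are fixed while $m\to0$. We also fix $\rho_0\in(0,1]$ such that the eigenvalues of $A$ lie in $\operatorname{Re}s<-\rho_0$.

We use the architecture of [1] with its enlarged measurement,
$$\dot\eta=\nabla\Phi_1(u)+\Pi^\top\nabla\Phi_2(y),\qquad u=K[\mathrm{col}(\eta,y)].\tag{1}$$
Here $K$ is any real, proper, finite-dimensional LTI system for which the loop is well posed. It may depend on the plant and on $m,L_u,L_y$, but not on the particular costs. State counts include $\eta$, so the gradient flow has one state per input. Every equilibrium of the loop is an optimal steady state.

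A controller *achieves rate $\rho$* on a class of costs if, for each cost pair in the class and each $w$, all closed-loop trajectories approach one equilibrium as $O(e^{-\rho t})$. We distinguish two requirements.

- A *quadratic rate* is achieved on all quadratic costs satisfying Assumption 2.
- A *dimension-free rate* is achieved, for every $d\ge1$, by $d$ copies of the controller on $d$ copies of the plant, for all costs of the stacked signals satisfying Assumption 2.

Zames–Falb tests with scalar filters, as used in [1], are unchanged by taking copies. The rates they certify are therefore dimension-free. Let $\rho_{\rm Q}(m)$ and $\rho_{\rm C}(m)$ be the suprema of the quadratic and dimension-free rates over all controllers (1).

### B. The Lag Mismatch

Define
$$W=\frac{I}{L_y}+\frac{\Pi\Pi^\top}{L_u},\qquad \tau=\min_{\theta\in\mathbb R}\big\|W^{-1/2}(G_1-\theta\Pi)\big\|.\tag{2}$$
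We call $\tau$ the *lag mismatch*. It vanishes exactly when $G(s)=(1+\theta s)\Pi+O(s^2)$ for some $\theta$. This always holds for single-input single-output plants and generically fails otherwise.

To see why $\tau$ matters, take unit vectors $a,b$ and the Hessians $Q_u=L_u(I-aa^\top)$ and $Q_y=L_ybb^\top$. Then $\det(Q_u+\Pi^\top Q_yG(s))$ is proportional to $(b^\top\Pi a)(b^\top G(s)a)$. If $\tau>0$, we can make $b^\top\Pi a$ small, with either sign, while $b^\top G_1a$ stays away from zero. The unknown cost can thus create slow nonminimum-phase zeros even when the plant has none.

### C. Main Results

**Theorem 1.** If $\tau>0$, then as $m\to0$,
$$\rho_{\rm Q}(m)\sim\frac{2\pi\sqrt m}{\tau\ln(1/m)},\qquad \rho_{\rm C}(m)\sim\frac{\sqrt2\,\pi\sqrt m}{\tau\ln(1/m)}.$$
If $\tau=0$, there is $c>0$ such that, for all small $m$, a controller with at most three states per input achieves the dimension-free rate $c\sqrt m$.

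The optimal rate for all convex costs on a single copy of the plant lies between $\rho_{\rm C}$ and $\rho_{\rm Q}$. For $\tau>0$, it is therefore also of order $\sqrt m/\ln(1/m)$.

**Theorem 2.**

(i) There is $c>0$ such that, for all $n\ge1$ and $m\le\rho_0^2$, a controller with at most $n$ states per input achieves the dimension-free rate $\frac cn\,m^{n/(2n-1)}$.

(ii) Let $k=1$ and $\tau>0$. For each $n$ there is $C_n$ such that, for all small $m$, no controller with at most $n$ states achieves a quadratic rate above $C_nm^{n/(2n-1)}$.

For $\tau>0$, part (i) shows that $\lceil\ln(1/m)\rceil$ states per input come within a constant factor of the optimum. All our constructions use only $\eta$, while all limitations allow feedback of $y$.

## III. Synthesis with Zames–Falb Multipliers

We first give a rate certificate in which the multiplier is built into the controller. We then choose its free parameters.

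### A. A Rate Certificate

For $\rho'>0$, let $\mathcal M(\rho')$ consist of the nonzero finite nonnegative combinations of $1$ and the functions $z/(z+b)$, where $z=s+\rho'$ and $b>0$. Since $z/(z+b)=(|z|^2+bz)/|z+b|^2$, for $\operatorname{Re}z>0$ these functions lie in the same closed quadrant as $z$, and
$$\operatorname{Re}\frac{z}{z+b}\ge\frac{|z|^2}{(|z|+b)^2}.\tag{3}$$
We recall a known exponentially weighted Zames–Falb inequality [15]–[17].

**Lemma 3.** Let $\Phi$ be convex and $L$-smooth with $\nabla\Phi(0)=0$, and let $p=\nabla\Phi(q)$. For $M\in\mathcal M(2\rho)$ initially at rest, $\langle p,M[q-p/L]\rangle_T\ge0$ for all $T$. If $\Phi$ is quadratic, this holds for $M\in\mathcal M(\rho')$ with any $\rho'>\rho$.

*Proof.* Extend $q$ by zero to $t<0$. Put $\xi=q-p/L$ and $F=\Phi(q)-\Phi(0)-\|p\|^2/(2L)\ge0$. The interpolation inequality [18] reads $p(t)^\top(\xi(t)-\xi(t'))\ge F(t)-F(t')$. Taking $t'<0$ settles $M=1$.

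For $M=z/(z+b)$, we have $M[\xi]=\xi-h*\xi$ with $h(t)=be^{-(b+2\rho)t}$. Since $\int h\le1$, we get $p^\top M[\xi]\ge F-h*F$. The claim follows from $\int e^{2\rho t}h=1$.

If $p=Qq$, the expression equals $\langle\zeta,M[\zeta]\rangle_T$ with $\zeta=(Q-Q^2/L)^{1/2}q$. This is nonnegative because $\operatorname{Re}M\ge0$ on $\operatorname{Re}s\ge-\rho$. ∎

Let $0<\rho\le\rho_0$ and $\rho_1,\rho_2>\rho$. Choose $M_u,M_y\in\mathcal M(\rho_2)$, and let $P$ be a positive multiple of $s+\rho_1$ plus an element of $\mathcal M(\rho_1)\cup\{0\}$. Define the controller $u=K[\eta]$ by
$$K(s)=-\frac{s}{P(s)M_u(s)-m'}\,I_k,\qquad m'=P(0)M_u(0).\tag{4}$$
Its number of states per input, including $\eta$, is the degree of the rational function $PM_u$. Put $\bar L=L_u+L_y\|\Pi\|^2$ and
$$E=\frac{M_y}{M_u}G-\Pi,\qquad \epsilon=\|W^{-1/2}E\|,\qquad\mu=\min\{\operatorname{Re}M_u,\operatorname{Re}M_y\}.$$

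**Proposition 4.** Suppose that $m'\le m$ and that each point of the line $\operatorname{Re}s=-\rho$ satisfies at least one of
$$\epsilon^2<4\mu\big(\operatorname{Re}P-\epsilon|P|/\sqrt{L_u}\big),\tag{5a}$$
$$\epsilon^2\bar L/L_u<4\mu\operatorname{Re}P,\tag{5b}$$
$$\epsilon\bar L/\sqrt{L_u}<\mu|P|.\tag{5c}$$
Then (4) achieves the quadratic rate $\rho$. If $\rho_2=2\rho$, it achieves the dimension-free rate $\rho$.

*Proof.* See Appendix A. ∎

### B. Controllers of Prescribed Order

We space poles geometrically, as in rational approximations of fractional differentiators [19], and assign them alternately to $P$ and to the multiplier.

*Proof of Theorem 2(i).* Let $z=s+2\rho$, $\lambda=\rho^{-1/n}$ and $b_j=\rho\lambda^j$. Define
$$\varphi_0=\rho,\qquad\varphi_j=\frac{b_jz}{z+b_j}\quad(0<j<n),\qquad\varphi_n=z,$$
$$P=\sqrt{C_0\lambda}\sum_{n-j\text{ even}}\varphi_j,\qquad M_u=M_y=\sqrt{C_0\lambda}\sum_{n-j\text{ odd}}\varphi_j.$$
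Then $PM_u$ has degree at most $n$. On the line $\operatorname{Re}s=-\rho$, we have $|z|=|s|\ge b_0$ and $\epsilon\le\bar\tau|s|$, with $\bar\tau$ independent of $\rho\le\rho_0$ and $n$.

If $b_j\le|z|\le b_{j+1}$ with $j\le n-2$, then (3) gives $\operatorname{Re}\varphi_j\ge b_j/4$ and $\operatorname{Re}\varphi_{j+1}\ge|z|^2/(4b_{j+1})$. Hence $4\mu\operatorname{Re}P\ge C_0|s|^2/4$.

If $|z|\ge b_{n-1}=1/\lambda$, then $\operatorname{Re}\varphi_{n-1}\ge1/(4\lambda)$ and $|P|\ge\sqrt{C_0\lambda}\,|z|$. Hence $\mu|P|\ge C_0|s|/4$.

A large $C_0\ge1$, independent of $n$ and $\rho$, thus ensures (5b) or (5c) everywhere. Each $\varphi_j$ is at most $2\rho$ at $s=0$, so $m'\le C_0(n+1)^2\rho^{2-1/n}$. Since $(4n)^{2-1/n}\ge4n^2$, the choice $\rho=m^{n/(2n-1)}/(4C_0n)\le\rho_0$ gives $m'\le m$. ∎

### C. Controllers with the Optimal Constant

*Proof of achievability in Theorem 1.* Let $\theta$ attain (2), and choose $\theta_u,\theta_y>0$ with $\theta_y-\theta_u=\theta$. We will use multipliers with $M_y/M_u=(1+\theta_us)/(1+\theta_ys)$. Uniformly for small $\rho$, the function $\epsilon$ is then bounded on the line $\operatorname{Re}s=-\rho$ and satisfies
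$$\epsilon\le\tau|s|+O(|s|^2).\tag{6}$$

If $\tau=0$, take $z=s+2\rho$, $P=\gamma(z+z/(1+z))$ and $M_\bullet=\gamma z/(1+\theta_\bullet s)$ for $\bullet\in\{u,y\}$. By (3) and (6), condition (5b) holds everywhere for a large fixed $\gamma$. The degree of $PM_u$ is at most three, and $m'\le8\gamma^2\rho^2$. This proves the claim for $\tau=0$.

Now let $\tau>0$ and $0<\varepsilon<1/3$. Put $\gamma=(1+3\varepsilon)\tau/\pi$ and $\rho_1=(1+\varepsilon)\rho$. Take $\rho_2=\rho_1$ for quadratic rates and $\rho_2=2\rho$ for dimension-free rates. With $z_j=s+\rho_j$ and $b_*=1/(4\max\{\theta_u,\theta_y\})$, define
$$\ell(z)=\int_0^{b_*}\frac{z}{z+b}\,db=z\ln\Big(1+\frac{b_*}z\Big),$$
$$P=z_1+\gamma\ell(z_1),\qquad M_\bullet=\frac{\beta z_2+\gamma\ell(z_2)}{1+\theta_\bullet s},\qquad\beta>\gamma.$$
We verify (5) for these functions and then make them rational.

Let $\vartheta=\theta_\bullet/(1-\rho_2\theta_\bullet)$, so that $\vartheta b_*\le1/2$ for small $\rho$. Partial fractions give
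$$(1-\rho_2\theta_\bullet)M_\bullet=\gamma\int_0^{b_*}\frac{z_2}{z_2+b}\frac{db}{1-\vartheta b}+\Big(\beta-\gamma\int_0^{b_*}\frac{\vartheta\,db}{1-\vartheta b}\Big)\frac{z_2}{1+\vartheta z_2}.\tag{7}$$
The last coefficient is at least $\beta-\gamma>0$. Moreover, for $z=x+\mathrm i\omega$ with $x>0$,
$$\operatorname{Re}\ell(z)\ge x\Big(\ln\frac{b_*}{|z|}-1\Big)+|\omega|\Big(\frac\pi2-\frac{|\omega|}{b_*}\Big).$$
On the line, $\operatorname{Re}z_j\ge\varepsilon\rho$ and $|z_j|\le|s|$. Hence there is $\delta>0$, independent of $\rho$ and $\beta$, such that
$$\min\{\operatorname{Re}P,\mu\}\ge(1+\varepsilon)\tau|s|/2\qquad\text{for }|s|\le\delta.$$
On this set, $|P|$ tends to zero uniformly as $\delta\to0$. By (6), shrinking $\delta$ therefore ensures (5a) there.

For $|s|\ge\delta$ and $\rho\le\delta/2$, we have $|P|\ge\delta/2$. By (3) and (7), also $\mu\ge c_\delta(\beta-\gamma)$ for some $c_\delta>0$. A large $\beta$, independent of $\rho$, gives (5c).

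For each fixed $\rho$, replace the integral defining $\ell$ by a Riemann sum with positive nodes. Identity (7) and its coefficient bound persist, so $M_\bullet\in\mathcal M(\rho_2)$. The function $\epsilon$ and the estimates for (5c) are unchanged. The sums converge uniformly on $\operatorname{Re}z\ge\varepsilon\rho$. Sufficiently fine sums thus preserve (5a) on its compact segment and give
$$m'\sim\gamma^2\rho_1\rho_2\ln^2(1/\rho).$$
For a constant $\lambda>0$, set
$$\rho=\frac{\lambda\sqrt m}{\tau\ln(1/m)},\qquad\text{so that}\qquad\rho\ln\frac1\rho\sim\frac{\lambda\sqrt m}{2\tau}.\tag{8}$$
Then $m'/m\to(1+3\varepsilon)^2(\rho_1\rho_2/\rho^2)\lambda^2/(4\pi^2)$. For small $\varepsilon$, this limit is below one if $\lambda<2\pi$ in the quadratic case, or if $\lambda<\sqrt2\,\pi$ in the dimension-free case. ∎

## IV. Fundamental Limitations

Let an arbitrary controller (1) achieve a quadratic rate larger than $\rho$, where $0<\rho\le\rho_0$. Set $w=0$, replace the first equation of (1) by $\dot\eta=mu+r$, and write the resulting map as $u=-Y[r]$. Then $Y$ is strictly proper and analytic on $\operatorname{Re}s\ge-\rho$. The integrator forces $Y(0)=I/m$.

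Closing the loop with the Hessians $mI+Q_u$ and $Q_y$ shows that
$$\det\big(I+(Q_u+\Pi^\top Q_yG(s))Y(s)\big)\ne0\qquad(\operatorname{Re}s\ge-\rho)\tag{9}$$
whenever $0\preceq Q_u\preceq(L_u-m)I$ and $0\preceq Q_y\preceq L_yI$.

### A. Quadratic Costs

Averaging the logarithm of (9) over a closed curve of Hessians yields a Poisson integral constraint in the spirit of [20].

**Proposition 5.** Let $0<\tau'<\tau$. There is $\delta_0>0$, independent of the controller, with the following property. If $m\le\delta_0$, $\sigma\ge0$, $\sigma+\rho\le\delta_0$ and $Y(\sigma)$ is invertible, then
$$\|Y(\sigma)^{-1}\|^{1/2}\ge\frac{\tau'}\pi(\sigma+\rho)\ln\frac1{\sigma+\rho}.$$

*Proof.* See Appendix B. ∎

### B. Convex Costs

Nonquadratic costs impose a further restriction. We obtain it by combining convex interpolation in higher dimension, an idea used in [18], [21], with the Wiener–Hopf factorization of a random walk.

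**Proposition 6.** If the controller achieves a dimension-free rate larger than $\rho$, then for all $\sigma>0$ and all real unit vectors $v$,
$$1+(L_u-m)\,v^\top Y(\sigma)v\ge\frac{L_u/m}{(1+\sigma/\rho)(1+\sigma/(2\rho))}.$$

*Proof.* See Appendix C. ∎

*Completion of the proof of Theorem 1.* Suppose that rates larger than (8) are achieved along a sequence $m\to0$. Proposition 5 with $\sigma=0$ gives $\lambda\le2\pi\tau/\tau'$. Letting $\tau'\uparrow\tau$ settles the quadratic case.

For dimension-free rates, take $\sigma=N\rho$ with $N$ fixed. Since $\|Y(\sigma)v\|\ge v^\top Y(\sigma)v$, Proposition 6 shows that $Y(\sigma)$ is invertible for small $m$, with
$$\|Y(\sigma)^{-1}\|\le(1+o(1))\,m(1+N)(1+N/2).$$
Proposition 5 now gives
$$\lambda\le2\pi\,\frac{\tau}{\tau'}\sqrt{\frac{1+N/2}{1+N}}.$$
Let $N\to\infty$ and $\tau'\uparrow\tau$. ∎

### C. Finite Order

Theorem 2(ii) follows from the coefficients of the closed-loop polynomial. A rate much larger than $m^{n/(2n-1)}$ would force the numerator of $K$ from $\eta$ to $u$ to have degree at least $n$. The proof is in Appendix D.

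## V. Examples

The academic example of [1] has one input and two outputs, with
$$\Pi=-\mathrm{col}(9/8,\,7/4),\qquad G_1=\mathrm{col}(3/8,\,5/4).$$
For one input, $\tau$ is $\sqrt{L_y}$ times the distance from $G_1$ to the line spanned by $\Pi$. Here $\tau=6\sqrt{L_y/277}>0$, and Theorems 1 and 2 give the following orders.

| Controller states | Order of the best rate |
|---|---|
| 1 (attained by the gradient flow) | $m$ |
| 2 | $m^{2/3}$ |
| 3 | $m^{3/5}$ |
| $\lceil\ln(1/m)\rceil$ or more | $\sqrt m/\ln(1/m)$ |

Square minimum-phase plants are affected too. For two decoupled lags $G=\mathrm{diag}\big((1+T_1s)^{-1},(1+T_2s)^{-1}\big)$,
$$\tau=\frac{|T_1-T_2|}2\sqrt{\frac{L_uL_y}{L_u+L_y}}.$$
Controllers (1) thus achieve order $\sqrt m$ on this plant if and only if $T_1=T_2$.

## VI. Conclusion

For stable plants with nonzero steady-state gain, the first two Taylor coefficients of $G$ decide whether the controllers (1) can be fully accelerated. When they cannot, the same coefficients determine the optimal rate to leading order.

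The results concern asymptotic rates and do not bound transient overshoot. Two questions remain open: the exact constant for convex costs on a single copy of the plant, and the optimal rate at fixed order for plants with several inputs.

## Appendix

### A. Proof of Proposition 4

The functions $P$ and $M_u$ have positive real part on $\operatorname{Re}s\ge-\rho$. Their product grows linearly at infinity and has positive derivative at zero. Thus $K$ is proper, $K(0)$ is finite and invertible, and the loop has an equilibrium at the optimum.

Center all signals there. Let $p_1,p_2$ be the centered gradients of $\Phi_1-\frac{m'}2\|\cdot\|^2$ and $\Phi_2$. Then $\dot\eta=m'u+r$ with $r=p_1+\Pi^\top p_2$. If $K$ is realized minimally, the system from $r$ to $u$ is a minimal realization of $-(PM_u)^{-1}I$. All modes of the linear system driven by $p=\mathrm{col}(p_1,p_2)$ therefore lie in $\operatorname{Re}s<-\rho$. Moreover,
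$$\begin{bmatrix}M_u[u-p_1/L_u]\\M_y[y-p_2/L_y]\end{bmatrix}=\xi_0-Z[p],$$
$$Z=\frac1P\begin{bmatrix}I\\\Pi+E\end{bmatrix}\begin{bmatrix}I&\Pi^\top\end{bmatrix}+\mathrm{diag}\Big(\frac{M_u}{L_u}I,\frac{M_y}{L_y}I\Big),$$
where the free response satisfies $e^{\rho t}\xi_0\in\mathcal L_2$.

For a complex vector $p$, put $v=r/P$ and $|p|_L^2=\|p_1\|^2/L_u+\|p_2\|^2/L_y$. On the line $\operatorname{Re}s=-\rho$,
$$\operatorname{Re}p^*Zp\ge\operatorname{Re}P\,\|v\|^2-\epsilon\|v\|\|W^{1/2}p_2\|+\mu|p|_L^2.$$
Since $\|W^{1/2}p_2\|=|\mathrm{col}(p_1-r,p_2)|_L$, we have
$$\|W^{1/2}p_2\|\le|p|_L+|P|\|v\|/\sqrt{L_u}.$$
This makes the form positive definite under (5a). The bound $\|W^{1/2}p_2\|\le\sqrt{\bar L/L_u}\,|p|_L$ does so under (5b). Combining that bound with $|P|\|v\|\le\sqrt{\bar L}\,|p|_L$ covers (5c). Since $Z(\infty)\succ0$, positivity is uniform on the line.

Causality, Parseval's identity and Lemma 3 now give, for some $c>0$ and all $T$,
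$$c\langle p,p\rangle_T\le\langle p,Z[p]\rangle_T\le\langle p,\xi_0\rangle_T.$$
Hence $e^{\rho t}p\in\mathcal L_2$, and the state is $O(e^{-\rho t})$. Conditions (5) are unchanged by taking copies. ∎

### B. Proof of Proposition 5

*Step 1: a closed curve of costs.* There are unit vectors $a,b$ with
$$b^\top\Pi a=0,\qquad b^\top G_1a=\tau\sqrt{b^\top Wb}.$$
This is the real form of a distance formula in [22]. To verify it, let $N=W^{-1/2}(G_1-\theta\Pi)$ attain (2). By optimality in $\theta$, the form $a^\top N^\top W^{-1/2}\Pi a$ is neither positive nor negative definite on the top right singular subspace of $N$. It therefore vanishes at some unit vector $a$ of that subspace, and we take $b$ proportional to $W^{-1/2}Na$.

If $\Pi^\top b=0$ and $\Pi a=0$, perturb $a$ slightly so that $\Pi a\ne0$. This preserves $b^\top\Pi a=0$. Choose the perturbation and $L'<L_u$ so that
$$\tau'':=\frac{b^\top G_1a}{\sqrt{1/L_y+\|\Pi^\top b\|^2/L'}}>\tau',$$
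and assume $m\le L_u-L'$.

Let the columns of $U$ be an orthonormal basis of $a^\perp$, with $U$ empty if $k=1$. Fix $\delta\in(0,1)$ and define $U_t,b_t$ as follows.

- If $\Pi^\top b\ne0$, let $v=\Pi^\top b/\|\Pi^\top b\|$, $U_t=(\cos t\,I+\delta\sin t\,av^\top)U$ and $b_t=b\cos t$.
- Otherwise, let $v=\Pi a/\|\Pi a\|$, $U_t=U\cos t$ and $b_t=b\cos t+\delta v\sin t$.

Both $U_t$ and $b_t$ have norm at most one. Thus $Q_u=L'U_tU_t^\top$ and $Q_y=L_yb_tb_t^\top$ are admissible in (9). They satisfy $Q_u+\Pi^\top Q_yG(s)=X_t(0)^\top X_t(s)$, where
$$X_t(s)=\begin{bmatrix}\sqrt{L'}\,U_t^\top\\\sqrt{L_y}\,b_t^\top G(s)\end{bmatrix}=X^0(s)\cos t+\delta X^1(s)\sin t.$$
The $k\times k$ matrices $X^0,X^1$ do not depend on $\delta$, and $X^1$ has rank at most one. Hence
$$\det(X^0+xX^1)=\Delta_0(s)+x\Delta_1(s).$$
Up to a nonzero constant, this determinant is $b^\top G(s)(a-xv)$ in the first case and $(b+xv)^\top G(s)a$ in the second. Thus $\Delta_0(0)=0$ and $\Delta_1(0)\ne0$.

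The matrix $X^0(0)$ has rank $k-1$. Its right null vector is $a$, and its unit left null vector $l$ is proportional to $\mathrm{col}(-\sqrt{L_y/L'}\,U^\top\Pi^\top b,\,1)$. Jacobi's formula gives
$$\frac{|\Delta_0'(0)|}{\|\operatorname{adj}X^0(0)\|}=|l^\top(X^0)'(0)a|=\tau''.\tag{10}$$

*Step 2: a Poisson bound.* Let $\mathbb E$ denote the mean over $t\in[0,2\pi]$. The function
$$\mathcal D(s,t)=\det\big(I+X_t(0)^\top X_t(s)Y(s)\big)$$
is a trigonometric polynomial in $t$ of degree at most $2k$. Its coefficients of $e^{\pm2k\mathrm it}$ are $\Gamma_\pm(0)\Gamma_\pm(s)\det Y(s)$, where $\Gamma_\pm=2^{-k}(\Delta_0\mp\mathrm i\delta\Delta_1)$.

By (9), $\mathbb E\ln|\mathcal D|$ is harmonic in $s$. Therefore
$$V(s)=\mathbb E\ln|\mathcal D(s,t)|-\ln|\Gamma_+(0)\Gamma_+(s)\det Y(s)|$$
is superharmonic on a neighborhood of $\operatorname{Re}s\ge-\rho$. By Jensen's formula, $\mathbb E\ln|\mathcal D|$ is at least the logarithm of the modulus of either extreme coefficient. Since $|\Gamma_+(0)|=|\Gamma_-(0)|$,
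$$V\ge\max\{0,\ln|\Gamma_-/\Gamma_+|\}.$$
The right-hand side does not depend on the controller. With $\nu=\Delta_0'(0)/\Delta_1(0)$, we have
$$\ln|\Gamma_-/\Gamma_+|=(2\nu/\delta)\operatorname{Im}s+O(|s|^2)$$
near the origin.

A nonnegative superharmonic function dominates the Poisson integral of its boundary values. Integrate over a fixed small interval on which $\nu\operatorname{Im}s\ge0$. For small $\rho$ and $\varsigma=\sigma+\rho$, this gives
$$V(\sigma)\ge\frac\varsigma\pi\int_0^{\omega_0}\frac{2|\nu|\omega/\delta-c_1(\rho^2+\omega^2)}{\varsigma^2+\omega^2}\,d\omega\ge\frac{2|\nu|}{\pi\delta}\,\varsigma\Big(\ln\frac1\varsigma-c_2\Big),\tag{11}$$
where $\omega_0,c_1,c_2$ are independent of $K,m,\rho,\sigma$.

*Step 3: an upper bound on $V(\sigma)$.* For real $\sigma$, the trigonometric polynomial
$$\det X_t(\sigma)=\cos^{k-1}t\,(\Delta_0\cos t+\delta\Delta_1\sin t)$$
has only real zeros, so $\mathbb E\ln|\det X_t(\sigma)|=\ln|\Gamma_+(\sigma)|$. It follows that
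$$V(\sigma)=\mathbb E\ln\big|\det\big(I+X_t(0)^{-\top}Y(\sigma)^{-1}X_t(\sigma)^{-1}\big)\big|.$$
Put $c=\|Y(\sigma)^{-1}\|$. The Cauchy–Binet inequality $\det(I+FH)^2\le\det(I+FF^\top)\det(I+H^\top H)$ gives $V(\sigma)\le\frac12(\mathcal J(0)+\mathcal J(\sigma))$, where
$$\mathcal J(s)=\mathbb E\ln\det\big(I+cX_t(s)^{-\top}X_t(s)^{-1}\big).$$
Since $\operatorname{adj}(X^0+xX^1)$ is affine in $x$, for small real $s$ we can write
$$X_t(s)^{-1}=\frac{R(s)}{\delta\sin t+(\Delta_0/\Delta_1)\cos t}+\frac{S(s)}{\cos t}.$$
Here $R,S$ are continuous and independent of $\delta$, $R$ has rank at most one, and $R(0)=\operatorname{adj}X^0(0)/\Delta_1(0)$.

For some phase $t_s$, the largest singular value of $X_t(s)^{-1}$ is at most
$$\frac{\|R\|}{\delta|\sin(t-t_s)|}+\frac{\|S\|}{|\cos t|}.$$
All other singular values are at most the second term. We use $(x+y)^2\le(1+\delta)(x^2+y^2/\delta)$, the subadditivity of $\ln(1+x)$, and
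$$\mathbb E\ln(1+x/\sin^2t)=2\operatorname{arsinh}\sqrt x\le2\sqrt x.$$
These give
$$\mathcal J(s)\le\frac{2\sqrt{c(1+\delta)}}\delta\big(\|R(s)\|+k\sqrt\delta\,\|S(s)\|\big).\tag{12}$$
By (10), $|\nu|/\|R(0)\|=\tau''>\tau'$. The claim follows from (11) and (12) by choosing first $\delta$ and then $\delta_0$ small. ∎

### C. Proof of Proposition 6

Put $L'=L_u-m$ and $\psi=(1+L'v^\top Yv)^{-1}$. By (9) with $Q_u$ a multiple of $vv^\top$ and $Q_y=0$, the function $\psi$ is analytic and omits $(-\infty,0]$ on $\operatorname{Re}s\ge-\rho$. Also $\psi(0)=m/L_u$ and $\psi(\infty)=1$. We must show that
$$\psi(\sigma)/\psi(0)\le(1+\sigma/\rho)(1+\sigma/(2\rho)).\tag{13}$$

For real $h\ne0$, define
$$J_h(s)=\frac{1-e^{sh}+s(1-e^{-2\rho h})/(2\rho)}{(1-e^{-\rho h})^2}.$$
Then $J_h(0)=J_h(-2\rho)=0$, and $\operatorname{Re}J_h\ge1/2$ on the line $s=-\rho+\mathrm i\omega$.

On bounded intervals of $\omega$, the derivative $\partial_\omega J_h$ is bounded uniformly in $h$. Indeed, its numerator is $O(h^2)$ as $h\to0$, $O(1)$ as $h\to\infty$, and $O(e^{-2\rho h})$ as $h\to-\infty$.

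*Step 1: excluding slow trajectories.* Take points $s_1,\dots,s_N$ on the line. We claim that no probability vector $(\mu_j)$ satisfies
$$\sum_j\mu_j\operatorname{Re}\big(\overline{\psi(s_j)}J_h(s_j)\big)\le0\qquad\text{for all }h\ne0.\tag{14}$$
Suppose one does. In $\mathbb C^N\cong\mathbb R^{2N}$, define
$$\xi_j(t)=\sqrt{\mu_j}\,e^{s_jt},\qquad p_j=-\psi(s_j)\xi_j,\qquad F_t=\frac{e^{-2\rho t}}{2\rho}\sum_j\mu_j\operatorname{Re}\big(\overline{\psi(s_j)}s_j\big).$$
By substitution, (14) says that $F_{t+h}\ge F_t+p(t)^\top(\xi(t+h)-\xi(t))$. The finite convex function
$$F(x)=\sup_{t\ge0}\{F_t+p(t)^\top(x-\xi(t))\}$$
therefore satisfies $p(t)\in\partial F(\xi(t))$ for $t\ge0$. Letting $t\to\infty$ gives $0\in\partial F(0)$. Its Moreau envelope $\tilde F$ is convex and $1$-smooth, with $\nabla\tilde F(\xi+p)=p$ and $\nabla\tilde F(0)=0$.

On $2N$ copies of the plant, let $q$ collect the components $v^\top u$ of the copies. Take the admissible costs
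$$\Phi_1(u)=\tfrac m2\|u\|^2+\tilde F(L'q)/L',\qquad\Phi_2=0.$$
The linear system defining $Y$, driven by $r=p\otimes v$, has an exponential solution with $L'q=\xi+p$. This is a closed-loop trajectory for these costs. The origin is an equilibrium, $\|\xi(t)\|=e^{-\rho t}$, and $\|\xi\|=O(\|u\|)$. This contradicts a dimension-free rate larger than $\rho$.

*Step 2: a phase bound.* By Step 1 and separation from the open positive orthant, some finite convex combination $M$ of the $J_h$ satisfies $\operatorname{Re}(\bar\psi M)>0$ at all $s_j$. Since $|\arg\psi|<\pi$ and $|\arg M|<\pi/2$, we get $\arg\psi<\pi/2+\arg M$ at these points.

The bounds on $J_h$ make $\arg M$ Lipschitz on any interval $0\le\omega\le\Omega$, with a constant independent of $M$. For any $\varepsilon,\Omega>0$, a fine grid thus gives an $M$ with
$$\arg\psi\le\pi/2+\arg M+\varepsilon\qquad(0\le\omega\le\Omega).\tag{15}$$

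For a function $X$ on the line, write
$$\mathcal I(X)=\frac2\pi\int_0^\infty\arg X(-\rho+\mathrm i\omega)\Big[\frac\omega{\omega^2+\rho^2}-\frac\omega{\omega^2+(\rho+\sigma)^2}\Big]d\omega.$$
The bracket is nonnegative and has integral $\ln(1+\sigma/\rho)$. Bode's gain–phase formula states that $\mathcal I(X)=\ln(X(\sigma)/X(0))$ whenever $\ln X$ is bounded and analytic on $\operatorname{Re}s\ge-\rho$ and real on the real axis. This applies to $\psi$. Letting $\varepsilon\to0$ and $\Omega\to\infty$ in (15), we see that (13) follows if every such $M$ satisfies
$$\mathcal I(M)\le\ln(1+\sigma/(2\rho)).\tag{16}$$

*Step 3: factorization.* Write $M=\sum_ja_j(1-e^{sh_j})+\gamma s$ with $a_j\ge0$ and $\gamma\in\mathbb R$. Replace $\gamma s$ by $(1-e^{-\delta\gamma s})/\delta+\sqrt\delta$. For small $\delta>0$, the result is positive at $0$ and at $-2\rho$, and it tends pointwise to $M$ as $\delta\to0$. By dominated convergence and scaling, it suffices to prove (16) for
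$$M=1-\hat H,\qquad\hat H(s)=\int e^{-st}\,dH(t),$$
where $H\ge0$ is finitely supported on $\mathbb R$, $\hat H(0)<1$ and $\hat H(-2\rho)<1$.

Regard $H$ as the step law of a killed random walk started at zero. The Wiener–Hopf factorization [23, Ch. XVIII.3] is the identity of measures
$$H=H_++H_--H_+*H_-.$$
Here $H_+$ and $H_-$ are the defective laws of the first position, after at least one step, in $(0,\infty)$ and $(-\infty,0]$, respectively. Each has mass less than one.

Replacing $dH$ by $e^{2\rho t}dH$ multiplies the weight of a path ending at $t$ by $e^{2\rho t}$. The new step law also has mass less than one, so $\hat H_+(-2\rho)<1$. Thus
$$M_+(s)=1-\hat H_+(s),\qquad M_-(s)=1-\hat H_-(-2\rho-s)$$
are bounded and analytic on $\operatorname{Re}s>-2\rho$, with real parts bounded below by a positive constant. On the line, $M=M_+\overline{M_-}$. Hence
$$\mathcal I(M)=\ln\frac{M_+(\sigma)}{M_+(0)}-\ln\frac{M_-(\sigma)}{M_-(0)}.$$
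On $[-2\rho,\infty)$, the function $M_-$ is nondecreasing, while $M_+$ is positive and concave. Concavity gives $M_+(\sigma)\le(1+\sigma/(2\rho))M_+(0)$. This proves (16). ∎

### D. Proof of Theorem 2(ii)

By adding fast decoupled modes, assume that $K=[K_\eta\ \ K_y]$ has exactly $n-1$ states. Let $\chi_A$ and $\chi_K$ be the characteristic polynomials of the plant and of $K$.

With zero costs, the characteristic polynomial $\chi_0$ is a constant multiple of $s\chi_A\chi_K(1-K_yG)$. The transfer function from $\dot\eta$ to $u$ is $K_\eta/(s(1-K_yG))$. For the costs $qu^2/2$ and $y^\top Qy/2$, the characteristic polynomial is therefore
$$\chi_{q,Q}=\chi_0+g\,(q+\Pi^\top QG),\tag{17}$$
where $g/\chi_A$ is a constant multiple of $\chi_KK_\eta$. In particular, $g/\chi_A$ is a polynomial of degree at most $n-1$.

Put $f=\chi_{m,0}$ and $h=\chi_{L_u,0}$, and let subscripts on $f,g,h$ denote coefficients. Then $g=(h-f)/(L_u-m)$ and $f_0/h_0=m/L_u$. Both $f$ and $h$ have positive coefficients and degree greater than $n$.

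A real polynomial $\sum a_js^j$ of degree $N$, with positive coefficients and roots in $\operatorname{Re}s\le-\rho$, satisfies
$$a_{j+1}\le Na_j/\rho,\qquad a_ja_{j+3}\le a_{j+1}a_{j+2}.\tag{18}$$
The first inequality holds because the expansion in powers of $s+\rho$ has nonnegative coefficients. The second holds because all minors of the Hurwitz matrix are nonnegative [24].

Suppose the claim fails. Then quadratic rates $\rho$ with $\rho/m^{n/(2n-1)}\to\infty$ are achieved along a sequence $m\to0$. Decreasing $\rho$ if necessary, we may assume
$$\Lambda:=m/\rho^2\ge1,\qquad\Lambda^n\rho\to0.$$
The constants below are independent of the controller.

*Step 1: $r_j:=f_{j+2}/h_j=O(\Lambda)$ for $0\le j\le n-2$.* The first inequality in (18) gives $r_0=O(\Lambda)$. For every $\lambda>0$, the polynomial $f+\lambda h$ is a multiple of some admissible $\chi_{q,0}$. The second inequality therefore gives
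$$\lambda h_jf_{j+3}\le(f_{j+1}+\lambda h_{j+1})(f_{j+2}+\lambda h_{j+2}).$$
For $j=0$ and $\lambda=f_1/h_1$, this yields $r_1\le2(f_2+f_1h_2/h_1)/h_0=O(\Lambda)$.

For $j\ge1$, put $R=\max\{r_{j-1},r_j\}$ and $\lambda=Rh_{j-1}/h_{j+1}$. The two factors on the right are at most $2\lambda h_{j+1}$ and $2Rh_j$, using (18) for $h$. Hence $r_{j+1}\le4R$.

*Step 2: $h_{j-1}/h_j=O(\Lambda^j\rho)$ for $1\le j\le n$.* Assume this for the indices below $j$. Then
$$f_l=O(\Lambda^l\rho\,h_{l-1})\qquad(1\le l\le j),\tag{19}$$
by (18) for $l=1$ and by Step 1 for $l\ge2$. Consequently $g_l\sim h_l/L_u$ for $l<j$, and $g_l=o(h_{j-1})$ for $l<j-1$. Also $g_j\le2h_j/L_u$.

Since $\tau>0$, the vectors $\Pi$ and $G_1$ are linearly independent. For a fixed small $c>0$ and every small $\alpha>0$, there is thus a vector $b$ with $\|b\|\le1$, $b^\top\Pi=\alpha$ and $b^\top G_1=-c$. For $Q=L_ybb^\top$,
$$\Pi^\top QG=L_y\alpha\big(\alpha-cs+O(s^2)\big).$$
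Positivity of the coefficient of $s^j$ in (17), together with (19), gives for small $m$
$$2\alpha^2h_j\ge\big(c\alpha/2-c'\Lambda^j\rho\big)h_{j-1},$$
with a constant $c'>0$. Choose $\alpha=4c'\Lambda^j\rho/c$, which tends to zero. Then $h_{j-1}/h_j\le8\alpha/c$, completing the induction.

Step 2 and (19) show that $g_n\sim h_n/L_u>0$ and $g_l=o(g_n)$ for $l<n$. The $n$th Taylor coefficient of $g/\chi_A$ is therefore $(1+o(1))g_n/\chi_A(0)\ne0$. This contradicts $\deg(g/\chi_A)\le n-1$. ∎
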